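# Why Zeroth-Order Shaping Contracts Curvature: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) adaptation can preserve old tasks better than first-order (FO) descent. Shu, Mu, and Dai trace this effect to an identity: on average, a norm-matched Gaussian ZO step sees a convex combination of the retention curvature and its isotropic part. Their proof quotes a Gaussian fourth-moment formula, which is itself the one-query case of the identity. We give a complete proof that evaluates only second moments. Subtracting an independent copy of the ZO shape produces a difference of squares, which factors into products of independent Gaussian vectors. The identity then follows from three equalities, for every dimension, query count, and symmetric curvature matrix. The factorization is a known device from Gaussian decoupling inequalities. Used as an exact calculation, it replaces the pairing formulas, index case analysis, diagonalization, or integration by parts of the usual proofs.

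## 1 Introduction

A model that is adapted repeatedly can lose what it learned earlier, and experiments suggest that forward-pass methods suffer less from this than gradient descent [2]. Shu, Mu, and Dai [1] give a local explanation. A ZO step with $q$ Gaussian directions multiplies the gradient by the random matrix $Z=q^{-1}\sum_r z_rz_r^\top$. Their main theorem [1, Theorem 4.1] evaluates, after normalization, the curvature $\mathbb E[ZHZ]$ that such a step presents to the old loss. Their FO–ZO forgetting gap [1, Theorem 4.3] is the same identity evaluated at the gradient.

The proof in [1] expands $ZHZ$ into $q^2$ terms. Terms involving two different directions are immediate from independence. Terms involving one direction four times are handled by quoting
$$
\mathbb E[zz^\top Hzz^\top]=2H+\operatorname{tr}(H)I. \tag{1}
$$
Up to normalization, (1) is the theorem at $q=1$, so a complete proof must also account for it.

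Our argument arranges for every term to involve two independent vectors. Let $Z'$ be an independent copy of $Z$, and let $S=uv^\top+vu^\top$ for independent standard Gaussian vectors $u,v$. The whole calculation is
$$
2\big(\mathbb E[ZHZ]-H\big)
=\mathbb E\big[(Z-Z')H(Z-Z')\big]
=\frac1q\,\mathbb E[SHS]
=\frac2q\big(H+\operatorname{tr}(H)I\big). \tag{2}
$$
The middle equality comes from the matrix form of $a^2-b^2=(a+b)(a-b)$. Levina and Vershynin [3] use this same step to prove a decoupling inequality. Appendix A discusses that work and other antecedents.

The contribution is a proof, since the identity is known. First, we justify (2) and obtain both theorems of [1] at full strength, together with the norm calibration that [1] computes separately (Secs. 3–4.2). Second, we show that the one Gaussian property used is, at the level of moments, also necessary (Sec. 4.3). Sec. 5 compares the argument with the other short proofs.

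## 2 Local Forgetting as a Matrix Moment

We use the setting of [1]. Fix integers $d,q\ge1$ and a symmetric matrix $H\in\mathbb R^{d\times d}$, the retention curvature. No sign condition is placed on $H$. For independent $z_1,\dots,z_q\sim\mathcal N(0,I_d)$, the raw and norm-matched ZO shapes are
$$
Z\triangleq\frac1q\sum_{r=1}^q z_rz_r^\top,
\qquad
P\triangleq\kappa^{-1/2}Z,
\qquad
\kappa\triangleq\frac{q+d+1}{q}.
$$
A displacement $\Delta$ causes damage $\mathcal Q(\Delta)\triangleq\frac12\Delta^\top H\Delta$. Given a gradient $g\ne0$ and a learning rate $\eta>0$, the two damages to be compared are
$$
\mathcal Q^{\rm FO}\triangleq\mathcal Q(-\eta g),
\qquad
\mathcal Q_q^{\rm ZO}\triangleq\mathcal Q(-\eta Pg).
$$
The results are expressed through a mixing weight, the mean curvature, and the curvature along $g$:
$$
\tau\triangleq\frac{d}{q+d+1},
\qquad
\bar\lambda\triangleq\frac{\operatorname{tr}(H)}d,
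\qquad
\lambda\triangleq\frac{g^\top Hg}{\|g\|^2}.
$$
Since $P^\top HP=\kappa^{-1}ZHZ$, the comparison depends on the single matrix $\mathbb E[ZHZ]$.

## 3 Decoupling the ZO Shape

Each summand of $Z$ contains the same vector twice. Subtracting a second copy of the shape removes this repetition. Draw $w_1,\dots,w_q\sim\mathcal N(0,I_d)$, independent of one another and of the $z_r$, and set
$$
Z'\triangleq\frac1q\sum_{r=1}^q w_rw_r^\top,
\qquad
u_r\triangleq\frac{z_r+w_r}{\sqrt2},
\qquad
v_r\triangleq\frac{z_r-w_r}{\sqrt2}.
$$

**Lemma 3.1 (Difference of Squares; cf. [3, proof of Lemma 3.2]).** *For each $r$, the vectors $u_r,v_r$ are independent standard Gaussians, and*
$$
S_r\triangleq z_rz_r^\top-w_rw_r^\top=u_rv_r^\top+v_ru_r^\top. \tag{3}
$$

Lemma 3.1 is the only step that needs the directions to be Gaussian. The right side of (3) is linear in each of two independent vectors. Hence $S_rHS_r$ is quadratic in each, and their covariances determine its mean.

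## 4 Why ZO Contracts Curvature: Second Moments Suffice

With the shape decoupled, we can state the main identity and its consequences. All proofs are in Appendix B.

### 4.1 From the Decoupled Shape to Expected Curvature

**Theorem 4.1 (Expected Curvature Identity; [1, Theorem 4.1]).** *For all $d,q\ge1$ and every symmetric $H$,*
$$
\mathbb E[P^\top HP]=(1-\tau)H+\tau\bar\lambda I. \tag{4}
$$

The chain (2) accounts for each part of the denominator $q+d+1$. In $q\,\mathbb E[ZHZ]$, the mean of the shape contributes $qH$. Multiplying $uv^\top$ through $H$ by itself contributes one more $H$. Multiplying it through $H$ by its transpose contributes $d\bar\lambda I$. Only this last part is isotropic, and $\tau$ is its share of the total weight.

### 4.2 From Expected Curvature to the Forgetting Gap

The calibration of $P$ and the comparison with FO are substitutions into (4).

**Corollary 4.2 (Norm Matching and Forgetting Gap; [1, Lemma 3.2 and Theorem 4.3]).** *The shape $P$ satisfies $\mathbb E\|Pg\|^2=\|g\|^2$. For every symmetric $H$,*
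$$
\mathbb E[\mathcal Q_q^{\rm ZO}]=\frac{\eta^2}2\|g\|^2\big((1-\tau)\lambda+\tau\bar\lambda\big),
\qquad
\mathcal Q^{\rm FO}-\mathbb E[\mathcal Q_q^{\rm ZO}]=\frac{\eta^2}2\tau\|g\|^2(\lambda-\bar\lambda).
$$
*When $\lambda>0$, the gap divided by $\mathcal Q^{\rm FO}$ equals $\tau(1-\bar\lambda/\lambda)$.*

Corollary 4.2 recovers the criterion of [1]: the mean ZO damage is smaller than the FO damage if and only if $\lambda>\bar\lambda$. Norm matching is a consequence of the theorem and is not used to prove it.

### 4.3 When Directions Are Not Gaussian: The Rotation Step Is Necessary

One may ask whether Lemma 3.1 exploits a feature of the Gaussian law that the theorem does not need. The next statement answers this and plays no role in the results above.

**Proposition 4.3 (Exact Scope of the Argument).** *Fix $q\ge1$. Let the $z_r,w_r$ be independent draws from any one law with mean zero, covariance $I$, and finite fourth moments, with all other definitions unchanged. Then (4) holds for every symmetric $H$ if and only if $(u_1,v_1)$ and $(z_1,w_1)$ have the same joint moments of order four.*

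Thus the chain (2) proves the identity for every centered, identity-covariance direction law for which it is true.

## 5 Comparison with Existing Proofs

A proof that quotes (1) must be counted together with a proof of (1). Table 1 lists the routes known to us. All of them also use linearity, independence, and $\mathbb E[zz^\top]=I$. In the table, $\xi\sim\mathcal N(0,1)$.

**Table 1: What each complete proof requires.**

| Route | Gaussian input | Remaining work |
|---|---|---|
| Entrywise [4] | $\mathbb E\xi^4=3$ | Sort index quadruples into four cases; sum diagonal and off-diagonal entries separately |
| Pairings, as in [5] | Isserlis' theorem [6], whose four-variable case is (1) in coordinates | Prove that theorem; contract three pairings against $H$ |
| Invariant tensors [7] | Orthogonal invariance and $\mathbb E\xi^4=3$ | Classify isotropic tensors; contract against $H$ |
| Change of basis (standard) | Orthogonal invariance and $\mathbb E\xi^4=3$ | Diagonalize $H$ or align $g$ with an axis; treat the resulting entries by cases |
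| Integration by parts (standard) | Stein's identity [8] | Justify that identity for a cubic field; differentiate $z\mapsto(z^\top Hz)z$ |
| **This paper** | **Invariance under one fixed orthogonal map** | **Subtract a copy; multiply out two products of binomials** |

The strongest competitors are the change of basis and integration by parts, both of which are also short on the page. The first needs the invariance we use, and in addition a basis adapted to the data, a scalar fourth moment, and a case distinction. The second needs an analytic lemma and a Jacobian calculation. Our proof is simpler in the sense that it drops these ingredients. After Lemma 3.1, every expectation it evaluates is a product of second moments, which is the kind of calculation that [1] already performs for its easy terms.

## 6 Conclusion

The curvature identity behind ZO retention follows from a difference of squares. Once an independent copy is subtracted, the Gaussian shape is bilinear in independent vectors, and their covariances give the mixing weight, the norm calibration, and the forgetting gap.

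## Appendix A Related Work and Positioning

**Wishart Moments and ZO Estimators.** The matrix $qZ$ is Wishart, and the value of $\mathbb E[ZHZ]$ is classical. Hagedorn [4, Theorem 1] derives it entrywise for a general covariance and also recovers it from a Kronecker-product formula of Kollo and von Rosen [9]. In ZO fine-tuning, Malladi et al. [10, Appendix G.2] compute the corresponding second moment of the Gaussian gradient estimator. The norm-matched formulation and its interpretation as a forgetting mechanism are those of Shu, Mu, and Dai [1].

**Gaussian Decoupling.** The closest earlier argument is the proof of Lemma 3.2 in Levina and Vershynin [3], who point to related observations in [11, Sec. 3.2]. They subtract an independent copy of a Gaussian quadratic form and pass to $(z\pm w)/\sqrt2$, as in Lemma 3.1 here. Bandeira and Boedihardjo [12, Theorem 4.1] also rotate independent copies to study sample covariance matrices. Both works seek norm bounds, and in [3] the copy enters through Jensen's inequality. We introduce it through the matrix form of the textbook identity $2\operatorname{Var}(X)=\mathbb E(X-X')^2$, which keeps the calculation exact. Neither ingredient is new. We do not know of an earlier derivation of $\mathbb E[ZHZ]$ that combines them, although an argument this elementary may have been noticed before.

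**Characterizations of the Normal Law.** The Kac–Bernstein theorem characterizes Gaussian laws by the independence of the sum and difference of independent variables. Proposition 4.3 is an elementary fourth-order counterpart of that idea and does not use the theorem.

## Appendix B Proofs

Secs. B.1 and B.2 contain the entire proof of the main theorem. They use no result from the references. The entries of all random matrices there are polynomials in Gaussian variables, so all expectations exist.

### B.1 Proof of Lemma 3.1

The linear map $(z_r,w_r)\mapsto(u_r,v_r)$ preserves $\|z_r\|^2+\|w_r\|^2$. It is therefore orthogonal and preserves the standard Gaussian law on $\mathbb R^{2d}$, whose density depends only on that sum. Equation (3) is the expansion
$$
\tfrac12(z+w)(z-w)^\top+\tfrac12(z-w)(z+w)^\top=zz^\top-ww^\top. \qquad\square
$$

### B.2 Proof of Theorem 4.1

We verify the three equalities in (2).

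*First equality.* The matrices $Z,Z'$ are independent and identically distributed with mean $I$. Thus $\mathbb E[ZHZ']=\mathbb E[Z'HZ]=H$, and
$$
\mathbb E\big[(Z-Z')H(Z-Z')\big]=2\,\mathbb E[ZHZ]-2H.
$$

*Second equality.* We have $Z-Z'=q^{-1}\sum_rS_r$, where the $S_r$ are independent and identically distributed with mean zero. Cross terms therefore have mean zero, and
$$
\mathbb E\big[(Z-Z')H(Z-Z')\big]=q^{-1}\,\mathbb E[S_1HS_1].
$$

*Third equality.* Drop the index $1$. By (3) and $v^\top Hu=u^\top Hv$,
$$
SHS=uu^\top Hvv^\top+vv^\top Huu^\top+(v^\top Hv)\,uu^\top+(u^\top Hu)\,vv^\top.
$$
By Lemma 3.1, $uu^\top$ and $vv^\top$ are independent with mean $I$. Since $v^\top Hv=\operatorname{tr}(Hvv^\top)$, and likewise for $u$, the four terms have means $H$, $H$, $\operatorname{tr}(H)I$, and $\operatorname{tr}(H)I$.

This proves (2), which rearranges to
$$
\mathbb E[ZHZ]=\frac{(q+1)H+d\bar\lambda I}{q}. \tag{5}
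$$
Dividing by $\kappa=(q+d+1)/q$ gives (4). $\square$

### B.3 Proof of Corollary 4.2

Taking $H=I$ in (4) gives $\mathbb E[P^\top P]=I$, so $\mathbb E\|Pg\|^2=\|g\|^2$. For general $H$, multiply (4) by $\frac{\eta^2}{2}g^\top$ on the left and by $g$ on the right to obtain the formula for $\mathbb E[\mathcal Q_q^{\rm ZO}]$. Subtracting it from $\mathcal Q^{\rm FO}=\frac{\eta^2}2\|g\|^2\lambda$ gives the gap. When $\lambda>0$, dividing by $\mathcal Q^{\rm FO}$ gives the ratio. $\square$

### B.4 Proof of Proposition 4.3

Drop the index $1$, and suppose first that the moments agree. The first two equalities in Sec. B.2 use only independence, identical distribution, and $\mathbb E[zz^\top]=I$. Equation (3) is algebraic. Each entry of $SHS$ is a homogeneous quartic polynomial in $(u,v)$, so its mean is unchanged when $(u,v)$ is replaced by $(z,w)$. The matrices $zz^\top$ and $ww^\top$ are independent with mean $I$, so the third equality holds as well, and (4) follows.

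Conversely, suppose that (4), and hence (5), holds for every symmetric $H$. For a unit vector $a$, take $H=aa^\top$ in (5) and evaluate the quadratic form at $a$. This gives
$$
\mathbb E\big[(a^\top Za)^2\big]=1+2/q.
$$
The variable $a^\top Za$ is an average of $q$ independent copies of $(a^\top z)^2$, which has mean $1$. Hence $\operatorname{Var}\big((a^\top z)^2\big)=2$, and by homogeneity $\mathbb E(a^\top z)^4=3\|a\|^4$ for every $a\in\mathbb R^d$. Since $z,w$ are independent and centered,
$$
\mathbb E(a^\top z+b^\top w)^4=3\|a\|^4+6\|a\|^2\|b\|^2+3\|b\|^4=3\big(\|a\|^2+\|b\|^2\big)^2
$$
for all $a,b\in\mathbb R^d$. Replacing $(z,w)$ by $(u,v)$ on the left amounts to replacing $(a,b)$ by $\big((a+b)/\sqrt2,\,(a-b)/\sqrt2\big)$, which leaves the right side unchanged. Therefore
$$
\mathbb E(a^\top u+b^\top v)^4=\mathbb E(a^\top z+b^\top w)^4
$$
as polynomials in $(a,b)$. Comparing coefficients shows that all joint moments of order four agree. $\square$
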